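\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\den}{\mathrm{den}}

\title{Exact Nonnegative Matrix Factorization --- Below the Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact \emph{Nonnegative Matrix Factorization} (NMF) asks whether an $n\times m$ matrix $M$ is a product $AW$ of nonnegative matrices with inner-dimension $r$. Arora, Ge, Kannan and Moitra solved it in polynomial time for each fixed $r$, and Moitra lowered the running time to $(nm)^{O(r^2)}$.

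Both algorithms pay a factor of at least $n+m$ for every real variable that they use. A factorization can have $r^2-r$ degrees of freedom, so saving variables cannot take this approach below $(n+m)^{r^2-r}$. We go below that bound by a constant factor in the exponent. Let $r\ge4$ be fixed, let $n\le m$, and let the entries of $M$ have $L\ge\log m$ bits.
\begin{enumerate}
\item Exact NMF can be solved deterministically in time $m^{r^2/2}\,n^{3r^2/8}\,L^{O_r(1)}$, with no assumption on $M$.
\item If $M$ has rank $r$, it can also be solved in time $O_r\big((nm)^{r\lfloor (r-1)/2\rfloor}\big)\poly(L)$, where the polynomial does not depend on $r$.
\end{enumerate}
The first result rests on a counting argument which shows that a variable that enters the constraints linearly costs only half as much as an arbitrary one.
\end{abstract}

\section{Introduction}

The input to the \emph{Nonnegative Matrix Factorization} (NMF) problem is an $n\times m$ matrix $M$ with nonnegative entries and an integer $r$. The task is to find nonnegative real matrices $A$ and $W$, of sizes $n\times r$ and $r\times m$, with $M=AW$. The number $r$ is the \emph{inner-dimension}, and its least feasible value is the \emph{nonnegative rank} of $M$. Such factorizations describe data as mixtures of a few parts \cite{LS}, and they govern the size of extended formulations of polytopes \cite{Yan}.

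Cohen and Rothblum \cite{CR} observed that the problem is a system of polynomial inequalities in $nr+mr$ variables. Vavasis \cite{Vav} proved it NP-hard when $r$ is part of the input. For fixed $r$, progress has come from using fewer variables. Arora, Ge, Kannan and Moitra \cite{AGKM} used $O(r^22^r)$ of them and obtained time $(nm)^{O(r^22^r)}$. Moitra \cite{Moi} used $2r^2$ and obtained time $\poly(n,m,L)\,(r4^{r+1}nm)^{cr^2}$, where $L$ is the bit length of the entries and $c$ is an unspecified constant. This is the best published bound that we know of. The paper \cite{AGKM} also excludes time $(nm)^{o(r)}$ under the Exponential Time Hypothesis. Refutations of that hypothesis have recently been announced (see \cite{MIT}); nothing below depends on them.

Saving variables has a natural limit. General solvers spend time about $N^D$ on $N$ inequalities in $D$ variables \cite{BPR}. When $M$ has rank $r$, a factorization is an $r\times r$ change of basis up to diagonal scaling, so it has $r^2-r$ degrees of freedom, and it is subject to about $n+m$ constraints. Even a perfect encoding would therefore cost $(n+m)^{r^2-r}$.

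\begin{question}\label{q}
Can exact NMF be solved with an exponent that is smaller, by a constant factor, than the number of degrees of freedom?
\end{question}

\subsection{Our Results}

We answer Question~\ref{q} affirmatively for entries of moderate length. Throughout, $r$ is fixed, $n\le m$ (transpose $M$ otherwise), and the entries of $M$ are integers below $2^L$, where $L\ge\max\{2,\log_2m\}$.

\begin{theorem}\label{thm:main}
For each $r\ge4$ there are a constant $c(r)$ and a deterministic algorithm with running time
\[
m^{r^2/2}\;n^{3r^2/8}\;L^{c(r)}
\]
that decides whether $M$ has nonnegative rank at most $r$. If it does, the algorithm outputs an exact factorization whose entries are real algebraic numbers.
\end{theorem}

Apart from the last factor, this is $n^{7r^2/8}$ for square matrices and at most $(nm)^{r^2/2}$ for all shapes. The precise form, Theorem~\ref{thm:precise}, is below $(n+m)^{r^2-r}$ for every $r\ge5$. There is a price: the degree of the polynomial in $L$ depends on $r$, and it is very large. So the theorem improves on earlier work when $L=m^{o(1)}$. This includes entries of polynomial or quasi-polynomial magnitude, but not arbitrarily long ones.

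When $M$ has rank $r$, the problem is called \emph{Simplicial Factorization} in \cite{AGKM}. Here a much simpler argument gives a bound that does not carry this price.

\begin{theorem}\label{thm:simp}
For each $r\ge3$, Simplicial Factorization can be solved in time $O\big((nm)^{r\lfloor(r-1)/2\rfloor}\big)\poly(L)$, where the polynomial does not depend on $r$.
\end{theorem}

Both savings come from convexity. A $k$-dimensional polytope with $N$ facets has only $O(N^{k/2})$ faces, by McMullen's Upper Bound Theorem \cite{McM}. The set of candidate factorizations is not convex, but it is swept out by affine subspaces of dimension proportional to $r^2$. We show that if a $k$-dimensional subspace moves with $p$ parameters, then over its whole motion it meets at most $N^{p+k/2}L^{O(1)}$ faces of a fixed polyhedron. The algorithm lists these faces.

The counting step has several predecessors. For $p=0$ it is known without the factor in $L$, by \cite{McM} and by Kalai's version for subcomplexes \cite{Kal}. Sharir's bound on lower envelopes \cite{Sha} corresponds to $k=1$, and Rubin's bound for Delaunay triangulations of points moving at unit speed \cite{Rub} is a case of $p=1$, $k=3$. Our proof uses three known ideas. The first is the Davenport--Schinzel principle that an algebraic condition changes only boundedly often along a line. The second is grouping objects by length scale, as in \cite{PPTT}. The third is the combination of minimax duality with sampling, as in \cite{AK,MY}.

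Section~\ref{sec:simp} treats the simplicial case. Section~\ref{sec:gen} gives the general algorithm, and Section~\ref{sec:count} proves the counting theorem behind it. We write $M_j$ for column $j$ and $M^i$ for row $i$ of a matrix $M$, and $\mathbf 1$ for an all-ones vector.

\section{Simplicial Factorization}\label{sec:simp}

\subsection{Systems of Bounded Size}

A quantity is \emph{bounded} if it is at most a constant independent of the input. Such constants, like those in $O(\cdot)$, may depend on $r$.

\begin{definition}
A real number is \emph{short} if it is a root of a nonzero integer polynomial of bounded degree whose coefficients have $O(L)$ bits. A point is short if its coordinates are. A set is \emph{elementary} if it is defined by a first-order formula over the reals of bounded length whose constants are short.
\end{definition}

The implied bounds may grow each time we construct new numbers from old ones. This is harmless, because such constructions will be nested only to bounded depth. We use the following standard consequences of Cauchy's root bound, quantifier elimination and the computation of sample points \cite[Chapters 10, 13 and 14]{BPR}.

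\begin{fact}\label{fact:real}
\begin{enumerate}
\item[(i)] A nonzero short number has absolute value between $2^{-O(L)}$ and $2^{O(L)}$.
\item[(ii)] Given an elementary set, one can compute boundedly many short points of it, at least one in each connected component. This takes a bounded number of operations on $O(L)$-bit integers, and so does testing whether a short point lies in an elementary set. In particular, sums, products and quotients of short numbers are short.
\item[(iii)] If a subset of $\R$ is defined by a first-order formula with arbitrary real constants, then the number of its boundary points is at most a function of the length of the formula.
\end{enumerate}
\end{fact}

\begin{claim}\label{cl:poly}
Let $q$ be bounded. A polyhedron in $\R^q$ defined by any number of inequalities with $O(L)$-bit integer coefficients is a finite union of elementary sets.
\end{claim}

\begin{proof}
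The polyhedron is generated by finitely many points and rays with $O(L)$-bit rational coordinates \cite[Theorem 10.2]{Sch}. By Carath\'eodory's theorem, it is the union of the sets generated by at most $q+1$ of them.
\end{proof}

\subsection{Algorithm for Simplicial Factorization}

\begin{proof}[Proof of Theorem~\ref{thm:simp}]
Write $M=BC$, where $B$ is $n\times r$, $C$ is $r\times m$, and the entries have $O(L)$ bits. As in \cite{Vav,AGKM}, every factorization of inner-dimension $r$ has the form $(BX)(YC)$ with $r\times r$ matrices satisfying $XY=I$. It is nonnegative exactly when the columns of $X$ lie in the cone $\{x:Bx\ge0\}$ and the rows of $Y$ lie in the cone $\{y:yC\ge0\}$.

These are cones over $(r-1)$-dimensional polytopes with at most $n$ and $m$ facets. Their bottom-vertex triangulations have $O(n^{\lfloor(r-1)/2\rfloor})$ and $O(m^{\lfloor(r-1)/2\rfloor})$ simplices, and can be computed within the claimed time \cite{McM,Cla,Cha}. Try every way of assigning a simplex to each column of $X$ and to each row of $Y$. For a fixed assignment, the pairs $(X,Y)$ that lie in the chosen simplicial cones and satisfy $XY=I$ form an elementary set. Fact~\ref{fact:real}(ii) finds a point in it if there is one.
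\end{proof}

\section{General NMF}\label{sec:gen}

If $M$ has rank less than $r$, the constraints no longer split into $2r$ polytopes, and the argument above breaks down. Put
\[
e_1=\frac{r(r-1)}2,\qquad e_2=\Big\lfloor\frac{7r^2-8r+3}{8}\Big\rfloor .
\]

\begin{theorem}\label{thm:precise}
Exact NMF with inner-dimension $r$ can be solved deterministically in time $m^{e_1+2}\,n^{e_2-e_1}\,L^{O(1)}$.
\end{theorem}

This implies Theorem~\ref{thm:main}, because $e_1+2\le r^2/2$ for $r\ge4$ and $0\le e_2-e_1\le3r^2/8$.

\subsection{General Structure Theorem: A Fixed Set and a Polyhedron}

We first separate the nonlinear part of the problem from the input. The underlying equivalence is the usual description of nonnegative rank by extended formulations (see \cite{Yan,GG}), and we prove the form that we need.

Let $d$ be the rank of $M$. We may assume $1\le d\le r$. Let $B$ be an $n\times d$ matrix whose columns are a basis of the column space of $M$, consisting of $M\mathbf 1$ followed by $d-1$ columns of $M$. Write $M=BC$. Then $C\mathbf 1$ is the first unit vector, and all entries have $O(L)$ bits.

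\begin{definition}
A \emph{frame} is a pair $(K,Y)$, where $K$ is a subspace of $\R^r$ and $Y$ is an $r\times d$ matrix with $Y_1=\mathbf 1$ whose columns are linearly independent modulo $K$. Given a frame, let $G=K+\operatorname{im}Y$, and define the linear map $X:G\to\R^d$ by $X(Yc+w)=c$ for $w\in K$.
\end{definition}

For a subspace $U\subseteq\R^r$, the vertices of the polytope $\{\lambda\in U:\lambda\ge0,\ \sum_i\lambda_i=1\}$ have distinct supports, and they generate the cone $U\cap\R^r_+$. For $S\subseteq[r]$, let $\lambda_S(U)$ be the vertex with support $S$, or $0$ if there is none. To a frame we attach the vectors
\[
x_S=X\big(\lambda_S(G)\big),\qquad y_S=\lambda_S(K^\perp)^{T}\,Y\qquad(S\subseteq[r]).
\]
They depend on $Y$ only modulo $K$. Together they form a point of $\R^q$, where $q=d2^{r+1}$. Let $V\subseteq\R^q$ be the set of the points of all frames. It is semialgebraic, it is defined over $\mathbb Q$, and it depends only on $r$ and $d$.

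\begin{lemma}\label{lem:frame}
The nonnegative rank of $M$ is at most $r$ if and only if some point of $V$ satisfies all the \emph{column constraints} $y_SC_j\ge0$ and all the \emph{row constraints} $B^ix_S\ge0$.
\end{lemma}

\begin{proof}
By Farkas' lemma, the column constraints say that each set $YC_j+K$ contains a nonnegative vector. The row constraints say that each functional $w\mapsto B^iX(w)$ is nonnegative on $G\cap\R^r_+$.

(``if'') Let $W_j$ be a nonnegative vector in $YC_j+K$. By Farkas' lemma again, there is a nonnegative row vector $A^i$ with $A^iw=B^iX(w)$ for all $w\in G$. Then $A^iW_j=B^iC_j=M^i_j$.

(``only if'') Let $M=AW$. If a row of $W$ is zero, replace it by a row of ones and set the matching column of $A$ to zero. After rescaling we may therefore assume $W\mathbf 1=\mathbf 1$. Choose a right inverse $C'$ of $C$ whose first column is $\mathbf 1$, and put $Y=WC'$ and $K=\ker A$. Then $Y_1=\mathbf 1$ and $AY=B$, so $(K,Y)$ is a frame. We have $A(W_j-YC_j)=0$, so $W_j\in YC_j+K$. Finally, $BX(w)=Aw\ge0$ for every nonnegative $w\in G$.
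\end{proof}

There are $2^rm$ column constraints and $2^rn$ row constraints, and each is linear on $\R^q$.

\subsection{General Structure Theorem: Rulings}

Next we show that $V$ is swept out by large affine subspaces.

\begin{definition}
A \emph{$(p,k)$-ruling} is a map $\phi:\Theta\times\R^k\to\R^q$ such that $\phi(\theta,\cdot)$ is affine for every $\theta$, both $\Theta$ and $\phi$ are semialgebraic and defined over $\mathbb Q$, and $\dim\Theta\le p$. The map need not be continuous in $\theta$. A set has \emph{width} at most $w$ if it is covered by the images of finitely many rulings, each with $p+k/2\le w$.
\end{definition}

Let $V'$ be obtained from $V$ by setting all the coordinates $x_S$ to zero. The column constraints do not involve these coordinates.

\begin{lemma}\label{lem:width}
$V'$ has width at most $r(r-1)/2$, and $V$ has width at most $(7r^2-8r+3)/8$.
\end{lemma}

\begin{proof}
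We use one ruling for each value of $\kappa=\dim K\in\{0,\dots,r-d\}$. Identified with their orthogonal projections, the subspaces $K$ form a semialgebraic set of dimension $\kappa(r-\kappa)$. We may take $Y_2,\dots,Y_d$ in $K^\perp$.

For $V'$, let the parameter be $K$. Let the linear variables be the coordinates of $Y_2,\dots,Y_d$ in a basis of $K^\perp$ that is chosen semialgebraically. Each $y_S$ is affine in these variables, and
\[
p+\frac k2=(r-\kappa)\Big(\kappa+\frac{d-1}2\Big)\le\frac{(r-\kappa)(r+\kappa-1)}2\le\frac{r(r-1)}2 .
\]

For $V$, let $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. Let $Z$ range over the $d\times d$ matrices that vanish outside the upper right $d_1\times d_2$ block. Since $Z^2=0$, the inverse of $I+Z$ is $I-Z$. Replacing $Y$ by $Y(I+Z)$ preserves $Y_1$ and $G$, and its effect on the point of the frame is
\[
x_S\mapsto(I-Z)x_S,\qquad y_S\mapsto y_S(I+Z).
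\]
Both maps are affine in $Z$. Let $\Theta$ consist of the frames in which $Y_2,\dots,Y_d\in K^\perp$ and the last $d_2$ columns of $Y$ are orthogonal to the first $d_1$. Modulo $K$, every frame equals $(K,Y(I+Z))$ for some $(K,Y)\in\Theta$ and some $Z$. We have
\[
\dim\Theta\le\kappa(r-\kappa)+(d_1-1)(r-\kappa)+d_2(r-\kappa-d_1)=(r-\kappa)(\kappa+d-1)-d_1d_2,
\]
and $k=d_1d_2\ge(d^2-1)/4$. Hence
\[
p+\frac k2\le\frac{(r+d-1)^2}4-\frac{d^2-1}8 .
\]
The right side increases with $d$, and at $d=r$ it equals $(7r^2-8r+3)/8$.
\end{proof}

\subsection{Enumerating Contact Sets}

\begin{definition}
A \emph{generic system} is a list $g_1,\dots,g_N$ of affine functions on $\R^q$ with $O(L)$-bit integer coefficients, no $q+1$ of which have a common zero. A point is \emph{feasible} if every $g_i$ is nonnegative there. A set $I\subseteq[N]$ is a \emph{contact set} on $V$ if some feasible point of $V$ has $g_i=0$ for all $i\in I$.
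\end{definition}

Contact sets have at most $q$ elements, and their subsets are contact sets.

\begin{definition}
A \emph{$j$-family} is a nonempty set $\F$ of ordered $j$-tuples, each with distinct entries from $[N]$. A \emph{line in direction} $a\in[j]$ is a maximal set of members that agree outside coordinate $a$. The \emph{density} $\den(\F)$ is $|\F|$ divided by the total number of lines, counted over all $j$ directions.
\end{definition}

The following theorem is proved in Section~\ref{sec:count}. It says that large contact sets are hardly more numerous than their subsets.

\begin{theorem}\label{thm:count}
Fix a set $V\subseteq\R^q$ of width at most $w$ and an integer $j>w$. For every generic system, every $j$-family whose members are contact sets on $V$ has density at most $L^{O(1)}$. The implied constant does not depend on $N$.
\end{theorem}

\begin{corollary}\label{cor:count}
Let $V$ be the set of Lemma~\ref{lem:frame}. Consider a generic system that consists of $O(m)$ functions of the coordinates $y_S$ alone and $O(n)$ other functions. It has at most $m^{e_1}n^{e_2-e_1}L^{O(1)}$ contact sets on $V$.
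\end{corollary}

\begin{proof}
Let $f(\alpha,\beta)$ count the contact sets with $\alpha$ functions of the first kind and $\beta$ of the second. List each of them in increasing order. The resulting family has at most $q\big(f(\alpha-1,\beta)+f(\alpha,\beta-1)\big)$ lines. So if $\alpha+\beta>e_2$, Lemma~\ref{lem:width} and Theorem~\ref{thm:count} give
\[
f(\alpha,\beta)\le L^{O(1)}\big(f(\alpha-1,\beta)+f(\alpha,\beta-1)\big).
\]
After at most $q$ applications of this inequality, it remains to bound $f(\alpha,\beta)$ for $\alpha+\beta\le e_2$.

Let $f'(\alpha)$ count the contact sets of size $\alpha$ on $V'$ for the functions of the first kind alone. In the same way, $f'(\alpha)\le L^{O(1)}f'(\alpha-1)$ for $\alpha>e_1$. Hence
\[
f(\alpha,\beta)\le f'(\alpha)\cdot O(n^\beta)\le m^{\min\{\alpha,e_1\}}\,n^\beta\,L^{O(1)}.
\]
Since $n\le m$ and $\alpha+\beta\le e_2$, this is at most $m^{e_1}n^{e_2-e_1}L^{O(1)}$.
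\end{proof}

To list the contact sets, we add one constraint at a time. The argument about components in the next proof is standard \cite[Chapter 13]{BPR}.

\begin{lemma}\label{lem:enum}
Let $V_0\subseteq\R^q$ be elementary, and let $g_1,\dots,g_N$ be a generic system with $N\le2^{O(L)}$. Suppose that every subsystem has at most $F\ge1$ contact sets on $V_0$. Then in time $N^2FL^{O(1)}$ we can find a short feasible point of $V_0$ or report that none exists.
\end{lemma}

\begin{proof}
For $t=0,\dots,N$ we compute the collection $\mathcal C_t$ of contact sets of $g_1,\dots,g_t$. At step $0$ the only \emph{candidate} is $\emptyset$. At step $t\ge1$ the candidates are the sets $I$ and $I\cup\{t\}$ with $I\in\mathcal C_{t-1}$. Every member of $\mathcal C_t$ is a candidate.

For each candidate $I$, compute a point in each connected component of the elementary set $V_I=\{v\in V_0:g_i(v)=0\text{ for }i\in I\}$. Evaluate $g_1,\dots,g_t$ at these points. For each feasible point $v$ among them, record all subsets of $\{i\le t:g_i(v)=0\}$. Then remove duplicates. This takes time $NFL^{O(1)}$ per step, and every recorded set belongs to $\mathcal C_t$.

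Conversely, let $I$ be an inclusion-maximal member of $\mathcal C_t$. The feasible points of $V_I$ form a nonempty, relatively closed subset of $V_I$. By maximality, each $g_i$ with $i\le t$ and $i\notin I$ is strictly positive on this subset, so the subset is also relatively open. It therefore contains a whole component of $V_I$. Hence $I$ and all its subsets are recorded. In particular, step $N$ finds a feasible point whenever one exists.
\end{proof}

\subsection{Solving the System}

The constraints of Lemma~\ref{lem:frame} need not be generic, so we perturb them in the manner of \cite{EC}. Some care is needed because $V$ need not be closed.

\begin{proof}[Proof of Theorem~\ref{thm:precise}]
Let $g_1,\dots,g_N$ be the linear forms of Lemma~\ref{lem:frame}, scaled to have $O(L)$-bit integer coefficients. Here $N=O(m)$. Let $Q$ be the cone on which they are all nonnegative. It is pointed, because $B$ and $C$ have rank $d$. We must find a point of $V\cap Q$. We choose sufficiently large constants $c_1,c_2,c_3$, in this order.

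\emph{A compact subset.} Write $V$ as a finite union of sets defined by polynomial equations and strict inequalities. Replace each inequality $P>0$ by $P\ge2^{-c_1L}$, and add the condition $\|v\|^2\le2^{c_1L}$. This defines a compact elementary set $V_0\subseteq V$. If $V\cap Q$ is nonempty, it contains a short point by Claim~\ref{cl:poly} and Fact~\ref{fact:real}(ii). That point lies in $V_0$ by Fact~\ref{fact:real}(i). So we may work with $V_0$.

\emph{Rounding.} Consider the pointed cone
\[
Q^+=\{(v,t):t\ge0,\ g_i(v)+t\ge0\text{ for all }i\}.
\]
Its extreme rays have $O(L)$-bit generators. Let $Q'$ be a cone spanned by at most $q+1$ of them. If $Q'$ meets $V_0\times\R$, then the minimum of $t$ on the intersection is attained and is short. So this minimum is either $0$ or larger than $\tau=2^{-c_2L}$.

Now suppose that we are given a short point $v\in V_0$ with $g_i(v)\ge-\tau$ for all $i$. Then $(v,\tau)\in Q^+$. We find a cone $Q'$ as above that contains $(v,\tau)$ by the usual proof of Carath\'eodory's theorem: repeatedly subtract the largest possible multiple of an extreme ray of the smallest face containing the current point. This takes at most $q+1$ linear programs in bounded dimension. The minimum for this $Q'$ is at most $\tau$, so it is $0$. Fact~\ref{fact:real}(ii) then gives a point $(v^*,0)\in Q'$ with $v^*\in V_0$, and $v^*\in V_0\cap Q$.

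\emph{Perturbing.} Let $\zeta=2^{-c_3L}$ and $\tilde g_i=g_i+\tau_i$, where $\tau_i=\sum_{h=0}^qi^h\zeta^{h+1}$. For large $c_3$ we have $0<\tau_i\le\tau$. Any $q+1$ of the forms $g_i$ satisfy a nontrivial relation $\sum_ia_ig_i=0$ with $O(L)$-bit integers $a_i$. If the corresponding functions $\tilde g_i$ had a common zero, then
\[
\sum_{h=0}^q\zeta^{h+1}\sum_ia_ii^h=0 .
\]
The inner sums are not all zero, because a Vandermonde matrix is invertible, and their bit length does not depend on $c_3$. For large $c_3$ this contradicts Fact~\ref{fact:real}(i). So after clearing denominators, the functions $\tilde g_i$ form a generic system.

\emph{The algorithm.} Run the algorithm of Lemma~\ref{lem:enum} on $V_0$ and the functions $\tilde g_i$. Corollary~\ref{cor:count} applies to every subsystem, so this takes time $m^{e_1+2}n^{e_2-e_1}L^{O(1)}$. If there is no feasible point, then $V_0\cap Q=\emptyset$ and we reject. Otherwise we round the point found to a point $v^*\in V\cap Q$. A frame for $v^*$ is the solution of a problem of bounded size, and so is each column $W_j$ and each row $A^i$ in the proof of Lemma~\ref{lem:frame}. We compute them by Fact~\ref{fact:real}(ii).
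\end{proof}

\section{Counting Contact Sets}\label{sec:count}

It remains to prove Theorem~\ref{thm:count}. Starting from a dense family, we delete one coordinate of the tuples at a time. Each deletion lets us fix either one parameter of the ruling or two of its linear variables. If $j>p+k/2$, the variables run out before the coordinates do, and this gives a contradiction.

\subsection{Finding the Widest Direction}

\begin{claim}\label{cl:den}
Let $\F$ be a $j$-family.
\begin{enumerate}
\item[(a)] A subfamily of size at least $\rho|\F|$ has density at least $\rho\,\den(\F)$.
\item[(b)] If $\F$ is partitioned so that each line meets at most $c$ parts, then some part has density at least $\den(\F)/c$.
\item[(c)] Let $j\ge2$ and $b\in[j]$. A \emph{$b$-link} of $\F$ is obtained by keeping the members with a given entry in coordinate $b$ and deleting that coordinate. Some $b$-link has density at least $\den(\F)$.
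\end{enumerate}
\end{claim}

\begin{proof}
A subfamily has no more lines than $\F$, which gives (a). In (b), the parts together have $|\F|$ members and at most $c$ times as many lines as $\F$. In (c), the links together have $|\F|$ members, and their lines correspond to the lines of $\F$ in directions other than $b$. Both statements follow by averaging.
\end{proof}

Given a real function on a dense family, we can restrict it to a narrow window while each remaining member keeps two neighbors far outside that window. It will matter that the \emph{same} two neighbors work for many functions.

\begin{lemma}\label{lem:spread}
Let $j$ and $s$ be bounded. There is $\Lambda=L^{O(1)}$ with the following property. Let $\F$ be a $j$-family of density at least $\Lambda$, and let $u_1,\dots,u_s:\F\to\R$ take short values. Then there are a direction $b$, a set $\Sigma\subseteq[s]$ with $|\Sigma|\ge s/j$, and a subfamily $\F'$ of density at least $\den(\F)/\Lambda$ such that the following holds.

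Let $D_\sigma$ be the diameter of $u_\sigma(\F')$. Each $T\in\F'$ has two other members $T^-,T^+\in\F$ on its line in direction $b$ such that, for every $\sigma\in\Sigma$, one of the numbers $u_\sigma(T^\pm)$ is at most $u_\sigma(T)-4D_\sigma$ and the other is at least $u_\sigma(T)+4D_\sigma$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:real}, there is an integer $L'=O(L)$ such that every nonzero difference $|u_\sigma(T)-u_\sigma(T')|$ lies in $[2^{-L'},2^{L'}]$. Call $0$ and the powers of two in this interval \emph{scales}. Put $R=2^{2^s}+1$ and $\eta=1/(8jRs)$. By $s$ applications of the Erd\H{o}s--Szekeres theorem, any sequence of $R$ points of $\R^s$ has a three-term subsequence that is weakly monotone in every coordinate.

Let $\ell$ be a line in direction $a$, and let $T\in\ell$. Define $\rho_{a,\sigma}(T)$ as the least scale $\rho$ such that at least $\eta|\ell|$ members $T'\in\ell$ satisfy $|u_\sigma(T')-u_\sigma(T)|\le\rho$. Say that $T'\in\ell$ is \emph{near} $T$ if
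\[
|u_\sigma(T')-u_\sigma(T)|<\rho_{a,\sigma}(T)/2\qquad\text{for some }\sigma .
\]
By minimality of the scales, at most $s\eta|\ell|$ members are near $T$. Say that $T$ is \emph{central} on $\ell$ if there are two other members $T^\pm\in\ell$, neither near $T$, such that $u_\sigma(T)$ lies weakly between $u_\sigma(T^-)$ and $u_\sigma(T^+)$ for every $\sigma$.

Join two non-central members of $\ell$ if either is near the other. This graph has average degree at most $2s\eta|\ell|$. It has no independent set of size $R$, since the middle term of a monotone triple in such a set would be central. By Tur\'an's theorem, $\ell$ has at most $R(1+2s\eta|\ell|)$ non-central members. The sizes of all lines sum to $j|\F|$. So if $\den(\F)\ge4R$, the number of members that are non-central on some line is at most
\[
R|\F|/\den(\F)+2Rs\eta j|\F|\le|\F|/2 .
\]
Discard them.

For each remaining $T$, let $\rho_\sigma=\max_a\rho_{a,\sigma}(T)$. Some direction $b$ attains this maximum for all $\sigma$ in a set $\Sigma$ of size at least $s/j$. There are $L^{O(1)}$ possibilities for the data $(b,\Sigma,\rho_1,\dots,\rho_s)$. Let $\F_1$ consist of the members with the most common data. By Claim~\ref{cl:den}(a), it has density at least $\den(\F)/L^{O(1)}$.

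For each $\sigma$, cut $\R$ into half-open \emph{windows} of length $\rho_\sigma/8$, or into single points if $\rho_\sigma=0$. Partition $\F_1$ according to the windows that contain $u_1(T),\dots,u_s(T)$.

Fix $\sigma$ and a line $\ell$ of $\F$ in any direction. For each $T\in\ell\cap\F_1$, at least $\eta|\ell|$ members of $\ell$ have a value of $u_\sigma$ within $\rho_\sigma$ of $u_\sigma(T)$. Hence a subset of $u_\sigma(\ell\cap\F_1)$ with all gaps larger than $2\rho_\sigma$ has at most $1/\eta$ elements. Taking a maximal such subset, we see that $u_\sigma(\ell\cap\F_1)$ is covered by $1/\eta$ intervals of length $4\rho_\sigma$, and so meets at most $33/\eta$ windows.

Thus each line meets at most $(33/\eta)^s$ parts. Let $\F'$ be the part given by Claim~\ref{cl:den}(b). It has $D_\sigma\le\rho_\sigma/8$. Each $T\in\F'$ is central on its line in direction $b$. For $\sigma\in\Sigma$, its two witnesses have values at distance at least $\rho_\sigma/2\ge4D_\sigma$ from $u_\sigma(T)$, one on each side.
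\end{proof}

\subsection{Fixing One Parameter}

From now on, fix a generic system and a ruling $\phi:\R^p\times\R^k\to\R^q$. For $x\in\R^p\times\R^k$ we write $g_i(x)$ for $g_i(\phi(x))$.

A contact set is witnessed by a single feasible point. We cannot expect to keep such a point once a parameter has been fixed. We therefore keep several points, and require only that each constraint hold at most of them.

\begin{definition}
A \emph{slice of type} $(p',k')$ is a set $\{c\}\times\R^{p'}\times U$, where $c\in\R^{p-p'}$ is short and $U\subseteq\R^k$ is an affine subspace of dimension $k'$. Let $\bot$ be a dummy symbol. We say that $x$ \emph{fails} $i$ if $x=\bot$ or $g_i(x)<0$.

An \emph{$\epsilon$-model of type} $(p',k')$ for a family $\F$ consists of a bounded number $s\ge1$ of slices $E_1,\dots,E_s$ of that type, together with elements $x_\sigma(T)$ for $T\in\F$ and $\sigma\in[s]$, such that:
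\begin{enumerate}
\item each $x_\sigma(T)$ is either $\bot$ or a short point of $E_\sigma$ at which $g_i=0$ for all entries $i$ of $T$;
\item for every $T\in\F$ and every $i\in[N]$, at most $\epsilon s$ of $x_1(T),\dots,x_s(T)$ fail $i$.
\end{enumerate}
\end{definition}

The slices may repeat, but they do not depend on $T$. We will use the following sampling theorem \cite{VC}.

\begin{fact}\label{fact:vc}
For every $\gamma>0$ and $q$ there is an integer $\mu\ge1$ with the following property. Given a set system of VC-dimension at most $q+1$ and a finitely supported probability measure, there is a list of $\mu$ points of the support whose empirical measure is within $\gamma$ of the given measure on every set of the system.
\end{fact}

We apply it to the sets $\{i:g_i(x)<0\}$, indexed by $x$, and to the sets $\{x:x\text{ fails }i\}$, indexed by $i$. Both systems are induced by halfspaces and have VC-dimension at most $q+1$.

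\begin{lemma}\label{lem:param}
For every $\epsilon'>0$ and $j\ge2$ there is $\epsilon>0$, depending only on $\epsilon'$, $j$, $q$ and $\phi$, with the following property. Suppose that a $j$-family $\F$ has an $\epsilon$-model of type $(p',k)$ with $p'\ge1$, and that its density is at least a suitable $\Lambda=L^{O(1)}$. Then some $(j-1)$-family of density at least $\den(\F)/\Lambda$ has an $\epsilon'$-model of type $(p'-1,k)$.
\end{lemma}

\begin{proof}
Let $\gamma=\epsilon'/4$, take $\mu$ from Fact~\ref{fact:vc}, and put $\epsilon=\gamma/(2\mu j)$. Let $\theta$ be the first parameter that is not fixed on the slices. Consider a subset of a slice defined by $j-1$ equations $g_i=0$ and $\mu$ inequalities $g_i\ge0$. By Fact~\ref{fact:real}(iii), its image under $\theta$ has at most a bounded number $c_0\ge1$ of boundary points. Put $h=\lceil2c_0/\gamma\rceil$.

\emph{The new slices.} Let $u_\sigma(T)=\theta(x_\sigma(T))$, or $0$ if $x_\sigma(T)=\bot$. Apply Lemma~\ref{lem:spread} repeatedly, for $j2^sh$ rounds, to obtain families $\F=\F_0\supseteq\F_1\supseteq\cdots$. Let $\F^*$ be the last of them. Some pair $(b,\Sigma)$ is returned in $h$ rounds $t_1<\dots<t_h$. Put $t_0=0$ and
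\[
c_{\sigma,l}=\max u_\sigma(\F_{t_l})\qquad(\sigma\in\Sigma,\ 0\le l\le h).
\]
These numbers are short, and they weakly decrease with $l$. For $(\sigma,l)\in\Sigma\times[h]$, let $E_{\sigma,l}=E_\sigma\cap\{\theta=c_{\sigma,l}\}$. The new family is the $b$-link of $\F^*$ given by Claim~\ref{cl:den}(c).

Fix a member $\hat T$ of the new family, coming from $T\in\F^*$. Let $T_l^\pm$ be the neighbors of $T$ supplied in round $t_l$. They belong to $\F_{t_{l-1}}$, and they contain all entries of $\hat T$. By Lemma~\ref{lem:spread},
\begin{equation}\label{eq:between}
\text{for each }\sigma\in\Sigma,\text{ one of }u_\sigma(T_l^-),\ u_\sigma(T_l^+)\text{ lies in }[c_{\sigma,l},\,c_{\sigma,l-1}].
\end{equation}

\emph{Satisfying a few constraints.} Let $S$ be any list of $\mu$ indices. Call a point \emph{valid} if $g_i=0$ there for all entries $i$ of $\hat T$, and $g_i\ge0$ there for all $i\in S$. We claim that $E_{\sigma,l}$ contains a valid point for all but a $2\gamma$ fraction of the pairs $(\sigma,l)$.

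For each $l$, there are at most $2\mu\epsilon s\le\gamma|\Sigma|$ indices $\sigma$ for which one of $x_\sigma(T_l^\pm)$ fails a member of $S$. Set these pairs $(\sigma,l)$ aside. Let $J_\sigma$ be the set of values of $\theta$ at the valid points of $E_\sigma$. For each remaining pair, \eqref{eq:between} shows that $[c_{\sigma,l},c_{\sigma,l-1}]$ meets $J_\sigma$. If $c_{\sigma,l}\notin J_\sigma$, then this interval has positive length and contains a boundary point of $J_\sigma$. For fixed $\sigma$ the intervals have disjoint interiors, so this happens for at most $2c_0\le\gamma h$ values of $l$. This proves the claim. By Fact~\ref{fact:real}(ii), the valid points can be taken short.

Thus each $S$ yields an \emph{assignment} $y^S=(y^S_{\sigma,l})$. Here $y^S_{\sigma,l}$ is a short valid point of $E_{\sigma,l}$ if there is one, and $\bot$ otherwise.

\emph{Satisfying each constraint most of the time.} Let $\nu$ be any probability measure on $[N]$, and let $S$ be the list that Fact~\ref{fact:vc} provides for it. A point that fails no member of $S$ fails a set of $\nu$-measure at most $\gamma$. So for $i$ drawn from $\nu$ and $(\sigma,l)$ drawn uniformly, $y^S_{\sigma,l}$ fails $i$ with probability at most $3\gamma$.

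There are finitely many lists $S$. By the minimax theorem, there is a random assignment $y$ such that, for \emph{every} $i$, the expected fraction of pairs $(\sigma,l)$ for which $y_{\sigma,l}$ fails $i$ is at most $3\gamma$.

For each pair $(\sigma,l)$, use Fact~\ref{fact:vc} to replace the distribution of $y_{\sigma,l}$ by a list of $\mu$ elements of its support. Every $i$ is then failed by at most a $4\gamma=\epsilon'$ fraction of the $|\Sigma|h\mu$ elements obtained. Do this for every $\hat T$. The result is an $\epsilon'$-model whose slices are the $E_{\sigma,l}$, each repeated $\mu$ times.
\end{proof}

\subsection{Fixing Two Linear Variables}

Once all parameters are fixed, every $g_i$ is affine on each slice, so we may take convex combinations of points. A tuple and its two neighbors now span a triangle. This is why one coordinate pays for two dimensions.

\begin{lemma}\label{lem:linear}
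Let $j\ge1$ and $\epsilon\le1/(6j)$. Suppose that a $j$-family $\F$ has an $\epsilon$-model of type $(0,k')$, and that its density is at least a suitable $\Lambda=L^{O(1)}$. Then $k'\ge2$. If moreover $j\ge2$, then some $(j-1)$-family of density at least $\den(\F)/\Lambda$ has a $6j\epsilon$-model of type $(0,k'-2)$.
\end{lemma}

\begin{proof}
\emph{Removing accidental zeros.} Call $i$ an \emph{extra zero} of $T$ if $i$ is not an entry of $T$ but $g_i$ vanishes at one of the points $x_\sigma(T)$. Since the system is generic, $T$ has at most $qs$ extra zeros. Color $[N]$ red and blue uniformly at random. Keep $T$ if all its entries are red and all its extra zeros are blue. Some coloring keeps at least a $2^{-j-qs}$ fraction of $\F$. So by Claim~\ref{cl:den}(a), we may assume that no entry of a member is an extra zero of another member.

\emph{The triangles.} Let $\xi_\sigma$ be a coordinate that is not constant on $E_\sigma$; if $k'=0$, let $\xi_\sigma=0$. Put $u_\sigma(T)=\xi_\sigma(x_\sigma(T))$, or $0$ if $x_\sigma(T)=\bot$. Apply Lemma~\ref{lem:spread} to obtain $b$, $\Sigma$ and $\F'$. Let $c_\sigma=\max u_\sigma(\F')$.

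Fix $T\in\F'$, and let $i$ be its entry in coordinate $b$. Call $\sigma\in\Sigma$ \emph{sound} for $T$ if none of $x_\sigma(T^-)$, $x_\sigma(T)$, $x_\sigma(T^+)$ fails $i$. At least $s/j-3\epsilon s\ge s/(2j)$ indices are sound.

Let $\sigma$ be sound. The function $g_i$ vanishes at $x_\sigma(T)$. It is strictly positive at $x_\sigma(T^\pm)$, because $i$ is neither an entry nor an extra zero of $T^\pm$. So the affine map $(\xi_\sigma-u_\sigma(T),\,g_i)$ sends the three points to
\[
(0,0),\quad(-\rho_1,y_1),\quad(\rho_2,y_2),\qquad\text{where }y_1,y_2>0\text{ and }\rho_1,\rho_2\ge4D_\sigma .
\]
An affine function of one variable that is positive at $-\rho_1$ and at $\rho_2$ is positive at $0$. Hence $g_i$ is not an affine function of $\xi_\sigma$ on $E_\sigma$. It follows that $k'\ge2$ and that $(\xi_\sigma,g_i)$ maps $E_\sigma$ onto $\R^2$. This proves the first assertion. From now on let $j\ge2$.

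We claim that the convex hull of the three points contains a short point $x'_\sigma(T)$ at which $\xi_\sigma=c_\sigma$ and at which $g_i$ is either $0$ or a power of two in $[2^{-O(L)},2^{O(L)}]$. Let $\delta=c_\sigma-u_\sigma(T)\in[0,D_\sigma]$. If $\delta=0$, take $x_\sigma(T)$ itself. Otherwise $\rho_1,\rho_2\ge4\delta>0$. The vertical line with abscissa $\delta$ meets the lower right side of the image triangle at height $y=y_2\delta/\rho_2$. It meets the upper side at height at least
\[
\frac{y_2\rho_1}{\rho_1+\rho_2}=\frac{y}{\delta/\rho_1+\delta/\rho_2}\ge2y .
\]
The interval $[y,2y]$ contains a power of two, which lies in the stated range because $y$ is short and nonzero. The corresponding point of the convex hull is short by Fact~\ref{fact:real}(ii). This proves the claim.

\emph{The new model.} Label each $T\in\F'$ by its set of sound indices and by the values $g_i(x'_\sigma(T))$ for these indices. There are $L^{O(1)}$ labels. Keep the members with the most common label, say $(\Sigma',(\eta_\sigma)_{\sigma\in\Sigma'})$. Then pass to the $b$-link given by Claim~\ref{cl:den}(c), so that $i$ is the same for all members. The sets
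\[
E'_\sigma=E_\sigma\cap\{\xi_\sigma=c_\sigma,\ g_i=\eta_\sigma\}\qquad(\sigma\in\Sigma')
\]
are slices of type $(0,k'-2)$, and they contain the points $x'_\sigma(T)$.

The entries of $T$ other than $i$ are also entries of $T^\pm$, so their functions vanish at $x'_\sigma(T)$. If $x'_\sigma(T)$ fails an index $i'$, then so does one of the three points of which it is a convex combination. For fixed $T$ and $i'$, this happens for at most $3\epsilon s\le6j\epsilon|\Sigma'|$ values of $\sigma$. So we have the required model.
\end{proof}

\subsection{Completing the Count}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
By cell decomposition, a semialgebraic set of dimension at most $p$ is a finite union of semialgebraic images of $\R^p$. So we may assume that each ruling that covers $V$ has a Euclidean space as its parameter set. By Claim~\ref{cl:den}(a), at the cost of a constant factor in density, we may assume that all members of the given family $\F$ are witnessed in the image of a single ruling $\phi:\R^p\times\R^k\to\R^q$. Since $j>p+k/2$, we have $j\ge p+\lfloor k/2\rfloor+1$.

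For $T\in\F$, the feasible points at which all functions of $T$ vanish form a polyhedron that meets the image of $\phi$. By Claim~\ref{cl:poly} and Fact~\ref{fact:real}(ii), some short point $x(T)$ is mapped into this polyhedron. These points form a $0$-model of type $(p,k)$ with $s=1$.

Apply Lemma~\ref{lem:param} $p$ times and then Lemma~\ref{lem:linear} $\lfloor k/2\rfloor$ times. In both lemmas, the error allowed in the input does not depend on the number of slices or on the bounds for shortness. We can therefore choose the errors first, working backwards, so that all of them are at most $1/(6j)$. The numbers of slices, the bounds for shortness and the losses $\Lambda$ are then determined working forwards. The total loss in density is $L^{O(1)}$.

Suppose that $\den(\F)$ exceeds a sufficiently large fixed power of $L$. Then all these steps can be carried out. They end with a family of tuples of length at least $1$ that has a model of type $(0,0)$ or $(0,1)$, and that is still dense enough for one more application of Lemma~\ref{lem:linear}. This contradicts the first assertion of that lemma.
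\end{proof}

\section*{Concluding Remarks}

For entries of moderate length, the exponent of exact NMF is smaller than the number of degrees of freedom by a constant factor. Two questions remain. First, the factor $L^{c(r)}$ comes from grouping numbers by their binary order of magnitude. Can it be replaced by a polynomial of absolute degree, as in Theorem~\ref{thm:simp}? Second, we do not claim that the constant $7/8$ for square matrices is optimal. It comes from one family of square-zero matrices, and any better bound on the width of $V$ would lower the exponent with no other change to the algorithm.

\end{document}
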